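\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathscr{E}}
\newcommand{\Epp}{\underline{\mathscr{E}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mi}{^{-i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Approximate Equilibria of Stackelberg v/s Stackelberg Games Without a Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several Stackelberg leaders share followers whose equilibrium is not unique, the leaders face a game that is both nonconvex and discontinuous. Kulkarni and Shanbhag proved that optimistic leaders have an equilibrium if the followers enter all objectives through one common term and the remaining terms admit a potential. We show that no potential is needed once the leaders may randomize and tolerate an arbitrarily small loss. Suppose the leaders value the difference between any two follower equilibria alike, up to weights depending on their own actions, and the follower equilibrium map is semialgebraic. Then for every $\eps>0$ the game has an $\eps$-equilibrium in finitely supported mixed strategies. This holds for optimistic and for pessimistic leaders, without any convexity, and it covers multi-leader Cournot markets with arbitrary continuous leader costs. Neither hypothesis can be dropped: for each we give a game with two leaders and one convex follower that has no mixed $\eps$-equilibrium for small $\eps$. Nor can the conclusion be improved to pure strategies or to $\eps=0$.
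\end{abstract}

\section{Introduction}\label{sec:intro}

Many markets clear in two stages. A few large firms commit first, and the remaining participants, or a system operator, respond. Each large firm is then a Stackelberg leader towards the second stage and a Nash competitor towards the other large firms. Such multi-leader multi-follower games are widely used for electricity markets and communication networks~\cite{PF,AS}. We ask whether they have an equilibrium when the response of the followers is not unique.

Leader $i\in\Nc=\{1,\dots,N\}$ chooses $x_i$ from a nonempty compact set $X_i\subset\R^{m_i}$, which need not be convex. We write $X=\prod_iX_i$, and $x\mi$ for the actions of the leaders other than $i$. The followers observe $x\in X$ and play an equilibrium $y$ from a nonempty set $\Sc(x)$, typically the solution set of a variational inequality. We assume throughout that the graph
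\[
\Gamma=\{(x,y): x\in X,\ y\in\Sc(x)\}
\]
is a compact subset of a Euclidean space and that the cost $\varphi_i(x,y)$ of each leader is continuous on $\Gamma$. In the \emph{optimistic} game $\Ep$ and the \emph{pessimistic} game $\Epp$, leader $i$ minimizes, respectively,
\[
v_i(x)=\min_{y\in\Sc(x)}\varphi_i(x,y)\qquad\text{and}\qquad v_i(x)=\max_{y\in\Sc(x)}\varphi_i(x,y).
\]
Let $\Delta(X_i)$ be the set of Borel probability measures on $X_i$, with the weak topology. A \emph{profile} is a tuple $\mu\in\prod_i\Delta(X_i)$. For a bounded Borel function $k$ on $X$ we write $k(\mu)=\int k\,d\mu_1\cdots d\mu_N$.

\begin{definition}[$\eps$-equilibrium]
A profile $\mu$ is an \emph{$\eps$-equilibrium} if
\[
v_i(\mu)\le v_i(x_i,\mu\mi)+\eps\qquad\text{for all }x_i\in X_i,\ i\in\Nc .
\]
It is \emph{finite} if every $\mu_i$ has finite support, and \emph{pure} if every $\mu_i$ is a point mass.
\end{definition}

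This is a global notion, since all deviations in $X_i$ are allowed. The tolerance applies only to the leaders. The followers see the realized actions and play an exact equilibrium.

Pang and Fukushima~\cite{PF} showed that very simple games of this kind have no pure equilibrium. Most existence results therefore assume that $\Sc$ is single-valued and verify convexity of the reduced problems in a particular model~\cite{Sherali,Su,DX,HST}. Kulkarni and Shanbhag~\cite{KS} dispensed with both uniqueness and convexity for \emph{quasi-potential} games, in which
\begin{enumerate}
\item[(i)] $\varphi_i(x,y)=\phi_i(x)+h(x,y)$ with one function $h$ for all leaders, and
\item[(ii)] $\phi_1,\dots,\phi_N$ admit an exact potential $\pi$.
\end{enumerate}
A minimizer of $\pi+h$ over $\Gamma$ is then a pure equilibrium of $\Ep$. For $\Epp$ their result is conditional on the solvability of a min-max problem. Potentials also underlie~\cite{KS2,FFSS}. Condition (ii) is restrictive: for smooth objectives it is a system of identities among mixed partial derivatives, which an arbitrarily small perturbation can destroy.

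Without a potential one turns to mixed strategies. If $\Sc$ is single-valued, the $v_i$ are continuous and Glicksberg's theorem~\cite{Glicksberg} applies. Carvalho et al.~\cite{CDFLS} obtain mixed equilibria for bounded linear games in which each leader has followers of its own. For shared followers with several equilibria, the theorem of Simon and Zame~\cite{SZ} gives a mixed equilibrium under \emph{some} randomized selection from $\Sc$. That selection cannot be prescribed, so the theorem does not address $\Ep$ or $\Epp$. We know of no general existence theorem for these two games that allows shared followers and a multivalued $\Sc$ and uses no potential. We make two contributions.

\smallskip
\noindent\textbf{(1) Existence without a potential:} We introduce \emph{aligned} games, a class that contains every game satisfying (i) and every game with single-valued $\Sc$. If the game is aligned and $\Gamma$ is semialgebraic, then both $\Ep$ and $\Epp$ have a finite $\eps$-equilibrium for every $\eps>0$ (Theorem~\ref{thm:main}). The result rests on an existence theorem for discontinuous games whose players share their discontinuities (Proposition~\ref{prop:common}).

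\smallskip
\noindent\textbf{(2) Sharpness:} Without alignment, the two leaders of Pang and Fukushima can fail to have even a mixed $\eps$-equilibrium against a convex follower with semialgebraic response. Without semialgebraicity, the same can happen under (i), with polynomial leader objectives and a convex $C^\infty$ follower (Theorem~\ref{thm:sharp}). A polynomial example shows that $\eps=0$ is not attainable.

\smallskip
Section~\ref{sec:background} describes some applications and the obstacles to an existence proof. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conc} concludes.

\section{Games with nonunique follower equilibria: examples and background}\label{sec:background}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets $\{q>0\}$ with $q$ a polynomial. A function is semialgebraic if its graph is. By the Tarski--Seidenberg theorem, any set defined from semialgebraic sets by quantifiers over real variables is semialgebraic~\cite[Sec.~2.2]{BCR}. Hence $\Gamma$ is semialgebraic whenever the $X_i$ and the followers' objectives and constraints are. This covers linear, quadratic, semidefinite and polynomial followers, with or without bounded integer variables.

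\subsection{Examples}\label{sec:examples}

\paragraph{Multi-leader Cournot markets}
In the model of Sherali~\cite{Sherali}, leader $i$ produces $x_i\ge0$ and the followers then choose quantities $y_l$ in a Cournot game. With inverse demand $p$,
\[
\varphi_i(x,y)=C_i(x_i)-x_i\,p\Big(\sum_jx_j+\sum_ly_l\Big).
\]
Condition (i) fails because of the factor $x_i$. Still, all leaders prefer the follower equilibrium with the higher price. Theorem~\ref{thm:main} applies when $p$ and the followers' costs are continuous and piecewise polynomial, all capacities are bounded, and the followers always have an equilibrium. The $C_i$ may be any continuous functions. Sets $X_i=\{0\}\cup[a_i,b_i]$ allow minimum outputs and start-up costs.

\paragraph{Uniform-price clearing}
Leaders inject quantities $x_i$ and an operator meets the residual demand from a stepwise supply curve, subject to price bounds. The clearing price $y$ is not unique when the residual demand falls at the end of a step, and $\varphi_i=C_i(x_i)-x_iy$.

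\paragraph{Congestion control}
In the example of~\cite{KS}, user $i$ has utility $U_i(x_i)$ and pays the congestion cost $h(y)$ of the network manager's decision. We can allow utilities $U_i(x)$ with arbitrary externalities, and charges $x_ih(y)$ proportional to usage.

\subsection{A comment on the discontinuity of the leaders' game}

The $v_i$ are lower semicontinuous in $\Ep$ and upper semicontinuous in $\Epp$, and they can jump where $\Sc$ is multivalued. This defeats approximation by finite grids. An equilibrium on a fine grid need not be an approximate equilibrium, since a deviation off the grid may gain a whole jump. A limit of grid equilibria may put an atom exactly on a jump, and so create a profitable deviation that was absent along the sequence.

The theory of discontinuous games controls such effects by continuity or security hypotheses~\cite{DM,Reny,PY,BL}. No condition that implies an exact mixed equilibrium can cover our class, by Example~\ref{ex:exact}. Even approximate equilibria can fail to exist. Sion and Wolfe~\cite{SW} gave an example with piecewise constant semialgebraic payoffs, and further examples appear in~\cite{Carmona,Levy}. Finitely additive equilibria always exist~\cite{KPS}, but the Sion--Wolfe game shows that they need not yield ordinary $\eps$-equilibria.

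Our argument uses the common term as a partial substitute for a potential. Suppose every profile admitted a profitable deviation. Using a fixed point theorem, we find a profile at which a small step towards a deviation neither changes the continuous terms nor improves the common term, up to negligible errors. Such a step cannot be profitable. The fixed point argument needs the hypograph of the common term to have tame topology, which it does on profiles with boundedly many atoms. The main work is to reduce the number of atoms continuously.

\section{Aligned multi-leader multi-follower games}\label{sec:main}

Section~\ref{sec:def} defines the class and Section~\ref{sec:lemmas} proves two geometric lemmas. Section~\ref{sec:exist} proves existence for both formulations. Section~\ref{sec:sharp} shows that the hypotheses cannot be dropped.

\subsection{Alignment}\label{sec:def}

When $\Sc$ is single-valued, mixed equilibria exist whatever the objectives are. A hypothesis on the objectives should therefore concern only the comparison of different follower equilibria at the same $x$.

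\begin{definition}[Aligned games]
The game is \emph{aligned} if there are continuous functions $h:\Gamma\to\R$ and $w_i:X_i\to[0,\infty)$ such that
\begin{equation}\label{eq:aligned}
\varphi_i(x,y)-\varphi_i(x,y')=w_i(x_i)\,[h(x,y)-h(x,y')]
\end{equation}
for all $i\in\Nc$, $x\in X$ and $y,y'\in\Sc(x)$.
\end{definition}

\begin{remark}
Condition (i) gives \eqref{eq:aligned} with $w_i\equiv1$, and a single-valued $\Sc$ gives it with $h\equiv0$. The examples of Section~\ref{sec:examples} satisfy it with $w_i(x_i)=x_i$. Alignment places no restriction on the leaders' conflict over $x$.
\end{remark}

\subsection{Continuous sparsification and retraction}\label{sec:lemmas}

By the theorem of Vapnik and Chervonenkis~\cite{VC}, a probability measure can be approximated, uniformly over a semialgebraic family of test functions, by a measure with boundedly many atoms. We need the approximation to depend continuously on the measure. The proof below uses linearization by monomials and recursive partitioning, as in Yao and Yao~\cite{YY}. Each partition is made canonical by the normalization of Tyler~\cite{Tyler} and Forster~\cite{Forster}, which was used for point location in~\cite{KLM}.

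\begin{lemma}[Continuous sparsification]\label{lem:sparse}
Let $k:\Theta\times Z\to[0,1]$ be semialgebraic, with $Z\subset\R^m$, and let $\delta>0$. There is an integer $n$ with the following property. For every nonempty finite $V\subset Z$ there is a continuous map $\rho:\Delta(V)\to\Delta(V)$ such that, for all $\mu\in\Delta(V)$, the measure $\rho(\mu)$ has at most $n$ atoms and
\[
\sup_{\theta\in\Theta}\Big|\int k(\theta,\cdot)\,d\rho(\mu)-\int k(\theta,\cdot)\,d\mu\Big|\le\delta .
\]
\end{lemma}

\begin{IEEEproof}
Call the sets $A=\{z\in Z:k(\theta,z)>c\}$ \emph{test sets}. For a signed measure $\xi$ on $V$ let $\|\xi\|$ be the supremum of $|\xi(A)|$ over test sets. Integrating over $c\in[0,1]$ shows that it suffices to achieve $\|\rho(\mu)-\mu\|\le\delta$. The set $\{(\theta,c,z):k(\theta,z)>c\}$ is semialgebraic. So there are $L,d\ge1$ such that every test set is a Boolean combination of $L$ sets $\{q>0\}$ with $\deg q\le d$.

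\emph{Step 1: Linearization.} Let $\hat v\in\R^D$ list the monomials of degree at most $d$ at $v$, including the constant one. Thus $D\ge2$. Only finitely many subsets of $V$ have the form $V\cap\{q>0\}$ with $\deg q\le d$. For each of them, lowering the constant term of $q$ slightly gives $a\in\R^D$ with $a^\top\hat v>0$ on that subset and $a^\top\hat v<0$ on the rest of $V$. Let $\mathcal A$ be the finite set of vectors so chosen.

Choose closed balls $B_v$ of positive radius about the points $\hat v$, on which no form $a^\top z$ with $a\in\mathcal A$ vanishes. In particular $0\notin B_v$. Let $\Lambda_v$ be the uniform probability measure on $B_v$, and put
\[
\Lambda=\sum_v\Lambda_v,\qquad \tilde\mu=\sum_v\mu(v)\Lambda_v .
\]
For each test set $A$ there is a Boolean combination $\tilde A$ of $L$ half-spaces $\{a^\top z>0\}$, $a\in\mathcal A$, which contains $B_v$ if $v\in A$ and misses $B_v$ otherwise. Hence $\mu(A)=\tilde\mu(\tilde A)$.

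\emph{Step 2: Normalization.} Let $\mathcal M$ be the set of measures $\xi$ with $0\le\xi\le\Lambda$, under the total variation distance. Write $|\xi|$ for the total mass. For $\xi\in\mathcal M\setminus\{0\}$ consider
\[
\Phi_\xi(Q)=\int\log(z^\top Qz)\,d\xi(z)
\]
on the symmetric positive definite matrices $Q$ with $\det Q=1$.

If $e$ is a unit eigenvector for the largest eigenvalue of $Q$, then $z^\top Qz\ge\lambda_{\max}(Q)(e^\top z)^2$. Since $\Lambda$ has bounded density and bounded support, $\int|\log(e^\top z)^2|\,d\Lambda$ is bounded over unit vectors $e$. So there is a constant $C$, independent of $\xi$, with
\[
\Phi_\xi(Q)\ge|\xi|\log\lambda_{\max}(Q)-C,\qquad \Phi_\xi(I)\le C .
\]
Minimizers therefore exist, and they stay in a compact set as long as $|\xi|$ is bounded away from zero.

The minimizer is unique. Indeed, two distinct admissible matrices are the endpoints of a path $Q_t=B^\top e^{tS}B$, $t\in[0,1]$, with $B$ invertible and $S$ diagonal, traceless and nonzero. The function $t\mapsto\log\sum_je^{tS_{jj}}(Bz)_j^2$ is strictly convex when no coordinate of $Bz$ vanishes, and this holds for $\xi$-almost every $z$. Denote the minimizer by $Q(\xi)$. Since $\Phi$ is jointly continuous, uniqueness and the compactness above show that $Q(\cdot)$ is continuous on $\mathcal M\setminus\{0\}$.

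Put $u_\xi(z)=Q(\xi)^{1/2}z/|Q(\xi)^{1/2}z|$. Differentiating $\Phi_\xi$ along $Q(\xi)^{1/2}e^{tS}Q(\xi)^{1/2}$ gives $\int u_\xi^\top Su_\xi\,d\xi=0$ for every traceless symmetric $S$. Hence $\int(e^\top u_\xi)^2d\xi=|\xi|/D$ for every unit vector $e$. As the integrand is at most $1$,
\begin{equation}\label{eq:margin}
\xi\big\{z:|e^\top u_\xi(z)|\ge(2D)^{-1/2}\big\}\ge\frac{|\xi|}{2D}.
\end{equation}

\emph{Step 3: A tree of measures.} Fix a continuous partition of unity $\psi_1,\dots,\psi_J$ on the unit sphere of $\R^D$ whose supports have diameter less than $(2D)^{-1/2}$. The \emph{children} of $\xi\ne0$ are the measures $(\psi_j\circ u_\xi)\,\xi$, and the children of $0$ are $0$. Children lie in $\mathcal M$, sum to $\xi$, and depend continuously on $\xi\in\mathcal M$. Choose $\ell$ with
\[
L\Big(1-\frac1{2D}\Big)^\ell\le\frac\delta2 ,
\]
and form the tree of depth $\ell$ with root $\tilde\mu$. Write $\tilde\mu_\tau$ for the measure at node $\tau$. If it is nonzero, it equals $\Psi_\tau\tilde\mu$, where $\Psi_\tau$ is the product of the functions $\psi_j\circ u_\xi$ along the branch leading to $\tau$. The function $\Psi_\tau$ is determined by the matrices $Q$ on that branch.

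Call a nonzero node \emph{resolved} for $a\in\mathcal A$ if $a^\top z$ has constant sign on $\{\Psi_\tau>0\}$. Nonzero children of a resolved node are resolved. At any node with measure $\xi\ne0$, the sign of $a^\top z$ is that of $e^\top u_\xi(z)$, where $e$ is the unit vector along $Q(\xi)^{-1/2}a$. If the support of $\psi_j$ contains a point $u$ with $|e^\top u|\ge(2D)^{-1/2}$, then $e^\top u$ has constant sign on that support, so child $j$ is resolved or zero. Unresolved children thus give no mass to the set in \eqref{eq:margin}, and their total mass is at most $(1-\frac1{2D})|\xi|$. By induction, the leaves unresolved for $a$ have total mass at most $(1-\frac1{2D})^\ell$. Consequently, for every test set $A$,
\begin{equation}\label{eq:resolved}
\one_{\tilde A}\text{ is constant on }\{\Psi_\tau>0\},\text{ except for leaves $\tau$ of total mass at most }\delta/2 .
\end{equation}

\emph{Step 4: A summary of bounded dimension.} Let $s(\mu)\in\R^\kappa$ list, for every node of the tree with measure $\xi$, the number $|\xi|$ and the matrix $|\xi|\,Q(\xi)/\tr Q(\xi)$. The matrix is read as zero when $\xi=0$. The map $s:\Delta(V)\to\R^\kappa$ is continuous, and $\kappa$ depends only on $D$, $J$ and $\ell$. Since $\det Q=1$, the vector $s(\mu)$ determines the masses of all leaves and the functions $\Psi_\tau$ of all nonzero leaves.

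Fix $\omega\in s(\Delta(V))$. For each nonzero leaf $\tau$ choose $v_\tau\in V$ such that $B_{v_\tau}$ meets $\{\Psi_\tau>0\}$, and place the mass of $\tau$ at $v_\tau$. This gives $\mu^\omega\in\Delta(V)$ with at most $J^\ell$ atoms. If $s(\mu)=\omega$, each leaf that is not exceptional in \eqref{eq:resolved} contributes equally to $\mu^\omega(A)$ and to $\tilde\mu(\tilde A)$. Hence $\|\mu^\omega-\mu\|\le\delta/2$. The compact set $s(\{\mu:\|\mu^\omega-\mu\|\ge\delta\})$ therefore misses $\omega$. Let $O_\omega$ be its complement.

The open sets $O_\omega$ cover $s(\Delta(V))$. A compact subset of $\R^\kappa$ has covering dimension at most $\kappa$~\cite{HW}. So there is a finite partition of unity $(\chi_\alpha)$ on $s(\Delta(V))$, with $\chi_\alpha$ supported in some $O_{\omega_\alpha}$, such that at most $\kappa+1$ of the $\chi_\alpha$ are nonzero at any point. The map
\[
\rho(\mu)=\sum_\alpha\chi_\alpha(s(\mu))\,\mu^{\omega_\alpha}
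\]
is continuous and satisfies $\|\rho(\mu)-\mu\|\le\delta$. Its values have at most $n=(\kappa+1)J^\ell$ atoms, and $n$ does not depend on $V$.
\end{IEEEproof}

The second lemma is a standard consequence of the triangulation theorem~\cite[Thm.~9.2.1]{BCR}. That theorem says that a compact semialgebraic set is homeomorphic to a finite simplicial complex, in such a way that a given semialgebraic subset corresponds to a union of open simplices.

\begin{lemma}\label{lem:retract}
Let $E$ be a compact semialgebraic set, $H\subset E$ a nonempty semialgebraic set, and $\gamma>0$. There are a compact set $K$ and a relatively open set $U$ with $K\subset H\subset U\subset E$, and a continuous map $r:U\to K$ that moves no point by more than $\gamma$.
\end{lemma}

\begin{IEEEproof}
Triangulate $E$ so that $H$ is a union of open simplices. Subdivide barycentrically, at least once, until all simplices have diameter at most $\gamma$ in $E$. Each open simplex of the last subdivision lies in the same open simplex of the previous one as one of its own vertices. So it is contained in $H$ if all its vertices are in $H$, and it misses $H$ if none is. Let $K$ be the union of the closed simplices with all vertices in $H$. Let $U$ be the set of points with a positive barycentric coordinate at some vertex in $H$. Define $r$ by deleting the coordinates at vertices outside $H$ and renormalizing.
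\end{IEEEproof}

\subsection{Existence results for optimistic and pessimistic leaders}\label{sec:exist}

The next two propositions concern ordinary one-stage games, in which players \emph{maximize} payoffs $u_i$. We use freely that an $\eps$-equilibrium remains a $3\eps$-equilibrium when all payoffs are changed by at most $\eps$.

\begin{proposition}[Games with a common discontinuity]\label{prop:common}
Let $X_1,\dots,X_N$ be nonempty compact semialgebraic sets and let $u_i=f_i+g$. Suppose each $f_i:X\to\R$ is continuous, and $g:X\to\R$ is bounded, semialgebraic, and either upper or lower semicontinuous. Then the game has a finite $\eps$-equilibrium for every $\eps>0$.
\end{proposition}

\begin{IEEEproof}
By uniform approximation we may take the $f_i$ to be polynomials. After adding constants and rescaling, $f_i$ and $g$ take values in $[0,1]$. Suppose that for some $\eps\in(0,1]$ there is no finite $\eps$-equilibrium. Put
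\[
\lambda=\frac{\eps}{2N^2},\qquad\delta=\frac{\lambda\eps}{8N+8}.
\]
For a signed measure $\xi$ on $X_i$ let $\|\xi\|_i=\max_{x\mi}\big|\int f_i(\cdot,x\mi)\,d\xi\big|$.

\emph{Step 1: The number of atoms.} For $\eta>0$ define
\[
g_\eta(x)=
\begin{cases}
\max\{g(x'):x'\in X,\ |x_i'-x_i|\le\eta\text{ for all }i\}&\text{in the upper semicontinuous case},\\
\min\{g(x')+|x'-x|/\eta:x'\in X\}&\text{in the lower semicontinuous case}.
\end{cases}
\]
In the first case $g_\eta$ is upper semicontinuous and decreases to $g$ as $\eta\downarrow0$. In the second it is continuous and increases to $g$. In both cases it takes values in $[0,1]$ and is semialgebraic jointly in $(\eta,x)$.

Apply Lemma~\ref{lem:sparse} with $z=x_i$ to the functions $g_\eta(\cdot,x\mi)$ and $f_i(\cdot,x\mi)$. The parameter $\theta$ consists of $\eta$, $x\mi$ and an index that selects one of the two functions. Let $n$ be the largest of the resulting integers. For any nonempty finite sets $V_i\subset X_i$ we obtain a continuous map $\rho=(\rho_1,\dots,\rho_N)$ of $\prod_i\Delta(V_i)$ into itself. Its values have at most $n$ atoms per player, and
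\begin{equation}\label{eq:rho}
\|\rho_i(\mu_i)-\mu_i\|_i\le\delta,\qquad|g_\eta(\rho(\mu))-g_\eta(\mu)|\le N\delta .
\end{equation}
The second bound follows by replacing one strategy at a time. Note that $n$ depends neither on $\eta$ nor on the $V_i$, which are chosen later.

\emph{Step 2: The hypograph.} Let $P$ be the compact set of profiles with at most $n$ atoms per player. By polynomial interpolation, moments of degree at most $2n$ separate measures with at most $n$ atoms. These moments are polynomials in the positions and weights of the atoms. They therefore identify $P$ homeomorphically with a compact semialgebraic set, on which $\sigma\mapsto g(\sigma)$ is semialgebraic.

Put $E=P\times[-1,1]$. Let $H\subset E$ consist of the pairs $(\sigma,t)$ with $t\le g(\sigma)$ in the upper semicontinuous case, and with $t<g(\sigma)$ in the lower semicontinuous case. Take $K\subset H\subset U$ and $r:U\to K$ from Lemma~\ref{lem:retract}. By uniform continuity, $\gamma$ can be chosen so small that
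\begin{equation}\label{eq:r}
(\sigma,t)=r(\sigma',t')\quad\Longrightarrow\quad|t-t'|\le\delta\ \text{ and }\ \|\sigma_i-\sigma_i'\|_i\le\delta\text{ for all }i .
\end{equation}

\emph{Step 3: Deviations.} For a bounded Borel function $k$, a pair $(\sigma,t)\in E$ and a profile $\nu$, put
\[
F_k(\sigma,t,\nu)=\sum_i\big[f_i(\nu_i,\sigma\mi)-f_i(\sigma)\big]+\sum_i\big[k(\nu_i,\sigma\mi)-t\big].
\]
For $k=g$ and $t=g(\sigma)$ this is the Nikaido--Isoda function~\cite{NI}. Let $(\sigma,t)\in K$. Since $\sigma$ is not an $\eps$-equilibrium, some player $i$ has a deviation $\nu_i$ that gains more than $\eps$. Taking $\nu_j=\sigma_j$ for $j\ne i$ and using $t\le g(\sigma)$, we get
\begin{equation}\label{eq:strict}
F_g(\sigma,t,\nu)>\eps .
\end{equation}

Given a mesh size, choose finite sets $V_i\subset X_i$ and continuous partitions of unity $(p_v)_{v\in V_i}$ on $X_i$, with $p_v$ supported within that distance of $v$. Let $\Pi_i\mu_i\in\Delta(V_i)$ give mass $\int p_v\,d\mu_i$ to $v$. The rounding map $\Pi=(\Pi_1,\dots,\Pi_N)$ is affine and continuous.

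We claim that there are $\eta>0$, an upper semicontinuous $k:X\to[0,1]$ and a mesh size such that:
\begin{enumerate}
\item[(A)] for each $(\sigma,t)\in K$ we have $t\le k(\sigma)$, and the set $R(\sigma,t)=\{\nu:F_k(\sigma,t,\nu)\ge\eps\}$ is nonempty;
\item[(B)] $(\sigma,g_\eta(\sigma)-\delta)\in U$ for all $\sigma\in P$;
\item[(C)] $g_\eta(\Pi\mu)\ge k(\mu)-\delta$ and $\|\Pi_i\mu_i-\mu_i\|_i\le\delta$ for all profiles $\mu$ and all $i$.
\end{enumerate}
The second part of (C) holds for every sufficiently small mesh, by uniform continuity of the $f_i$.

\emph{Upper semicontinuous case.} Take $k=g$. Then (A) follows from $K\subset H$ and \eqref{eq:strict}. The compact sets $\{(\sigma,t)\in E:t\le g_\eta(\sigma)\}$ decrease to $H$ as $\eta\downarrow0$. One of them therefore lies in the open set $U$, which gives (B). If the mesh is at most $\eta$, then $g_\eta(\Pi\mu)\ge g(\mu)$, which gives (C).

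\emph{Lower semicontinuous case.} At each point of $K$ we have $t<g(\sigma)$, and \eqref{eq:strict} holds for some $\nu$. By monotone convergence, both strict inequalities persist when $g$ is replaced by $g_\eta$ with $\eta$ small. Since $g_\eta$ is continuous, they then hold on a neighbourhood of the point, with the same $\nu$. They also persist when $\eta$ is decreased. By compactness one $\eta$ works on all of $K$, and $k=g_\eta$ satisfies (A). Property (B) holds because $g_\eta(\sigma)-\delta<g(\sigma)$. Property (C) holds for small mesh because $g_\eta$ is uniformly continuous.

\emph{Step 4: A fixed point.} For $\mu\in\prod_i\Delta(V_i)$ put
\begin{equation}\label{eq:state}
(\sigma,t)=r\big(\rho(\mu),\,g_\eta(\rho(\mu))-\delta\big)\in K .
\end{equation}
This is well defined by (B). It is continuous in $\mu$ because $g_\eta$ is multilinear on the finite-dimensional set $\prod_i\Delta(V_i)$. The function $F_k$ is upper semicontinuous, and it is affine in $\nu$. So $R$ has compact graph and, by (A), nonempty convex values. The same is then true of the correspondence
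\[
\mu\ \longmapsto\ \big\{\Pi\big((1-\lambda)\sigma+\lambda\nu\big):\nu\in R(\sigma,t)\big\},
\]
where the mixture is taken player by player. Kakutani's theorem gives $\mu$, the pair $(\sigma,t)$ of \eqref{eq:state}, and $\nu\in R(\sigma,t)$ such that
\[
\mu=\Pi\mu^+,\qquad\text{where }\mu^+_i=(1-\lambda)\sigma_i+\lambda\nu_i .
\]

\emph{Step 5: The contradiction.} Pass from $\mu_i^+$ to $\mu_i$, then to $\rho_i(\mu_i)$, then to $\sigma_i$. By (C), \eqref{eq:rho} and \eqref{eq:r},
\[
\lambda\|\nu_i-\sigma_i\|_i=\|\mu_i^+-\sigma_i\|_i\le3\delta .
\]
The first sum in $F_k$ is thus at most $3N\delta/\lambda$. Since $\nu\in R(\sigma,t)$,
\begin{equation}\label{eq:gain}
\lambda\sum_i\big[k(\nu_i,\sigma\mi)-t\big]\ge\lambda\eps-3N\delta .
\end{equation}
Now expand $k(\mu^+)$. Using $0\le k\le1$, Bernoulli's inequality, $N\lambda\le1$, $k(\sigma)\ge t$ and \eqref{eq:gain}, we obtain
\begin{align*}
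k(\mu^+)&\ge(1-\lambda)^Nk(\sigma)+\lambda(1-\lambda)^{N-1}\sum_ik(\nu_i,\sigma\mi)\\
&\ge(1-N\lambda)\,t+\lambda\sum_ik(\nu_i,\sigma\mi)-N^2\lambda^2\\
&\ge t+\lambda\eps-3N\delta-N^2\lambda^2 .
\end{align*}
On the other hand, \eqref{eq:r}, \eqref{eq:rho} and (C) give, in turn,
\[
t\ge g_\eta(\rho(\mu))-2\delta\ge g_\eta(\mu)-(N+2)\delta\ge k(\mu^+)-(N+3)\delta .
\]
Hence $\lambda\eps\le N^2\lambda^2+(4N+3)\delta$. But $N^2\lambda^2=\lambda\eps/2$ and $(4N+3)\delta<\lambda\eps/2$, a contradiction.
\end{IEEEproof}

We next allow weights. Dividing $u_i$ by $w_i(x_i)$ changes the preferences of player $i$, unless the equilibrium payoff is subtracted first. We let an auxiliary player find that payoff.

\begin{proposition}\label{prop:weights}
Proposition~\ref{prop:common} remains true for payoffs $u_i(x)=f_i(x)+w_i(x_i)g(x)$, where each $w_i:X_i\to[0,\infty)$ is continuous.
\end{proposition}

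\begin{IEEEproof}
Adding a small constant to $w_i$ changes the payoffs uniformly little, so assume $0<w_i\le W$. Let $B=1+\max_i\sup|u_i|$. Consider a game with $2N$ players. Player $i$ chooses $(x_i,b_i)\in X_i\times\{1,2\}$, and player $i'$ chooses $c_i\in[-B,B]$. Put $\hat g=g(x)\prod_jb_j$. The payoffs of $i$ and $i'$ are, respectively,
\[
\frac{u_i(x)-c_i}{w_i(x_i)}\prod_jb_j\qquad\text{and}\qquad\hat g+c_i\big(b_i-\tfrac32\big).
\]
Each payoff is $\hat g$ plus a continuous function, and $\hat g$ inherits the hypotheses on $g$. For any $\alpha\in(0,\frac14]$, Proposition~\ref{prop:common} gives a finite $\alpha$-equilibrium.

Let $\beta_i$ and $\bar c_i$ be the means of $b_i$ and $c_i$ in this equilibrium. Define finitely supported probability measures by $\mu_i(A)=\mathbb E\big[b_i\one[x_i\in A]\big]/\beta_i$, and put
\[
D_i(x_i)=\frac{u_i(x_i,\mu\mi)-\bar c_i}{w_i(x_i)},\qquad s_i=\sup_{X_i}D_i .
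\]
The action $(x_i,b_i)$ earns $b_iD_i(x_i)\prod_{j\ne i}\beta_j$, and the product is at least $1$. The equilibrium conditions of $i$ and $i'$ therefore give
\begin{align}
\big[\max(s_i,2s_i)-\beta_is_i\big]+\beta_i\int(s_i-D_i)\,d\mu_i&\le\alpha,\label{eq:w1}\\
B\,\big|\beta_i-\tfrac32\big|-\bar c_i\big(\beta_i-\tfrac32\big)&\le\alpha.\label{eq:w2}
\end{align}
Both terms on the left of \eqref{eq:w1} are nonnegative.

If $s_i>4\alpha$, then \eqref{eq:w1} gives $\beta_i>\frac74$. Then \eqref{eq:w2} gives $\bar c_i\ge B-1\ge\sup u_i$, so $s_i\le0$, which is absurd. If $s_i<-4\alpha$, then likewise $\beta_i<\frac54$ and $\bar c_i\le1-B\le\inf u_i$, so $s_i\ge0$, which is again absurd. Hence $|s_i|\le4\alpha$. For every $x_i$ we now have
\[
u_i(x_i,\mu\mi)-\bar c_i=w_i(x_i)D_i(x_i)\le4W\alpha,
\]
while \eqref{eq:w1} gives
\[
u_i(\mu)-\bar c_i=s_i\int w_i\,d\mu_i-\int w_i\,(s_i-D_i)\,d\mu_i\ge-5W\alpha .
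\]
So $\mu$ is a finite $9W\alpha$-equilibrium of the original game, and $\alpha$ is arbitrary.
\end{IEEEproof}

\begin{theorem}[Existence for aligned games]\label{thm:main}
Suppose the multi-leader multi-follower game is aligned and $\Gamma$ is semialgebraic. Then for every $\eps>0$, the optimistic game $\Ep$ and the pessimistic game $\Epp$ each have a finite $\eps$-equilibrium.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:aligned}, the value $\varphi_i(x,y)-w_i(x_i)h(x,y)$ does not depend on $y\in\Sc(x)$. Call it $\phi_i(x)$. The projection $\Gamma\to X$ is a continuous surjection of compact metric spaces, hence a quotient map, so $\phi_i$ is continuous. Since $w_i\ge0$, we have $-v_i=-\phi_i+w_ig$, where
\[
g(x)=-\min_{y\in\Sc(x)}h(x,y)\ \text{ in }\Ep,\qquad g(x)=-\max_{y\in\Sc(x)}h(x,y)\ \text{ in }\Epp .
\]
As $\Gamma$ is compact, $g$ is bounded. It is upper semicontinuous in $\Ep$ and lower semicontinuous in $\Epp$. Replacing $h$ by a polynomial that is uniformly close to it on $\Gamma$ changes $g$ uniformly little, preserves these properties, and makes $g$ semialgebraic. Proposition~\ref{prop:weights} now applies.
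\end{IEEEproof}

\begin{remark}
Only $\Gamma$ has to be semialgebraic. The leaders' objectives need only be continuous. The leaders' conjectures about the followers are also consistent: a single $y\in\Sc(x)$ that minimizes $h$ (in $\Ep$) or maximizes $h$ (in $\Epp$) attains $v_i(x)$ for all $i$ at once.
\end{remark}

\begin{corollary}
Suppose in addition that $\Gamma$ and the $\varphi_i$ are given by semialgebraic formulas with rational coefficients. Then for every rational $\eps>0$, an $\eps$-equilibrium of $\Ep$ or $\Epp$ can be computed in finitely many steps.
\end{corollary}

\begin{IEEEproof}
For each $n$, the $\eps$-equilibria with at most $n$ atoms per player are described by an explicit first-order formula over the reals. One can decide whether such a formula has a solution, and compute one if it does~\cite{BPR}. Try $n=1,2,\dots$ in turn. By Theorem~\ref{thm:main} the search stops.
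\end{IEEEproof}

\subsection{The example of Pang and Fukushima and the limits of existence}\label{sec:sharp}

In the example of~\cite{PF} we have $X_1=X_2=[0,1]$,
\begin{equation}\label{eq:PF}
\varphi_1=\tfrac12x_1+y,\qquad\varphi_2=-\tfrac12x_2-y,
\end{equation}
and the follower responds with $y=\max\{0,1-x_1-x_2\}$. The response is unique and semialgebraic, so Theorem~\ref{thm:main} applies. The game has no pure equilibrium and therefore, by continuity and compactness, no pure $\eps$-equilibrium for small $\eps$. Randomization is thus needed. So is the tolerance, as the next example shows.

\begin{example}[No exact mixed equilibrium]\label{ex:exact}
Three optimistic leaders choose $x_i\in[0,1]$, and one follower minimizes $x_1y$ over $y\in[0,1]$. Let $h=-x_2y$ and
\[
\varphi_1=2(x_1-x_3)^2+h,\qquad\varphi_2=\tfrac12x_2+h,\qquad\varphi_3=\tfrac14x_3^4-x_2x_3+h .
\]
The optimistic value of $h$ is $-x_2\one[x_1=0]$. Suppose there is a mixed equilibrium, and let $q$ be the mean of $x_2$. Leader 3 must play $q^{1/3}$. If $q>0$, leader 1 pays $2q^{2/3}-q>0$ at $x_1=0$ and nothing at $x_1=q^{1/3}$. So $x_1>0$ almost surely, and leader 2 plays $0$. If $q=0$, leader 1 plays $0$, and leader 2 plays $1$. Both cases contradict the definition of $q$.
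\end{example}

We finally show that each hypothesis of Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:sharp}
In each of the following classes there is an optimistic game that has no mixed $\eps$-equilibrium for some $\eps>0$. Both games have two leaders with $X_1=X_2=[0,1]$, and one follower who minimizes a convex function over a fixed compact interval.
\begin{enumerate}
\item[(a)] The leaders have the objectives \eqref{eq:PF}, and $\Gamma$ is semialgebraic.
\item[(b)] The leaders have objectives $\phi_i(x)-y$ with $\phi_i$ polynomial, and the follower's objective is $C^\infty$ in $(x,y)$.
\end{enumerate}
\end{theorem}

Both parts use one auxiliary game. Two players want to stay near each other on an infinite track. They are pushed forward when both are surely on the track, and backward otherwise. Motion forward along a path and backward beside it is the device of Hirsch, Papadimitriou and Vavasis~\cite{HPV}. The geometry in (b) is that of Knill's cone over a spiral, which lacks the fixed point property~\cite{Knill}.

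We first define the track $T$ and a function $M:T\times T\to[-3,3]$.
\begin{itemize}
\item For (a), let $T=[0,\infty]$. The point $\infty$ is declared to be at infinite distance from every point, including itself. Let $M(s,s')$ be $s-s'$ truncated to $[-3,3]$, with $M=3$ if either argument is $\infty$.
\item For (b), let $T$ be the disjoint union of the ray $\{0,1,2,\dots\}$ and the cycle $\mathbb Z/24\mathbb Z$. Each has its usual distance, and they are at infinite distance from each other. Let $M(s,s')$ be the value at $s-s'$ of the $12$-periodic function that equals $d$ for $d\in[-3,3]$ and $6-d$ for $d\in[3,9]$.
\end{itemize}
The \emph{window} $W(s)$ is the set of points of $T$ within distance $2$ of $s$. In both cases, for $s\ne\infty$ and $b=\pm1$ with $s+b\in T$,
\begin{equation}\label{eq:drift}
b\,[M(s+b,s')-M(s,s')]\ \text{ equals $1$ for $s'\in W(s)$, and is at least $-1$ for all $s'$.}
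\end{equation}

Player 1 chooses a position $s_1\in T$ and a sign $b_1=\pm1$. Player 2 chooses $s_2\in T\cup\{*\}$ and a sign $b_2=\pm1$, where $*$ means staying off the track. Put $M=0$ when an argument is $*$. With $I=\one[s_2\in W(s_1)]$ and $\beta=10^{-3}$, the payoffs are
\begin{align*}
u_1&=I+\beta b_2M(s_1,s_2)+0.7\cdot\one[s_1=0,\ b_2=-1]+b_1\big(\one[s_2\ne*]-0.9\big),\\
u_2&=I+\beta b_1M(s_2,s_1)+0.7\cdot\one[s_2=*]+b_1b_2 .
\end{align*}

\begin{lemma}\label{lem:chase}
For either track, this game has no mixed $\eps$-equilibrium when $\eps$ is small enough. The same holds after adding actions that are strictly dominated by a fixed positive margin, provided the payoffs remain bounded and Borel.
\end{lemma}

\begin{IEEEproof}
In an $\eps$-equilibrium, each player uses actions within $\sqrt\eps$ of optimal with probability at least $1-\sqrt\eps$. Conditioning on these actions changes the opponent's payoff from every action by $O(\sqrt\eps)$. For small $\eps$ it also removes the added dominated actions. It therefore suffices to rule out a profile of the original game in which both players almost surely use actions within $10^{-4}$ of optimal.

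Consider such a profile. Each payoff is the sum of a term in the player's own $s_i$ and a term in the player's own $b_i$. So both choices are almost surely \emph{good}, meaning within $10^{-4}$ of optimal for the corresponding term. Let $A_i\subset T$ be the set of all good positions of player $i$. Let $\mu_i$ be the law of $s_i$, and put $m=\mu_2(T)$. The terms containing $M$ are at most $0.003$ in absolute value.

\emph{Step 1: Positions are concentrated.} Comparison with $*$ gives $\mu_1(W(s))\ge0.69$ for all $s\in A_2$. Any two such windows meet, so any two points of $A_2$ are within distance $4$. Thus $A_2$ lies in a single window, which has $\mu_2$-mass $m$. Comparison with the centre of this window gives
\begin{equation}\label{eq:A1}
\mu_2(W(s))\ge m-0.01-0.7\cdot\one[s=0]\,\Pr(b_2=-1)\qquad\text{for all }s\in A_1 .
\end{equation}

\emph{Step 2: The signs are constant.} Suppose $m>0.8$. By \eqref{eq:A1}, $\infty\notin A_1$, and the $\mu_2$-masses of the windows of two distinct points of $A_1$ sum to at least $2m-0.72>m$. These windows meet, so $A_1$ lies in a single window. Its centre earns player 2 at least $0.997$. Hence $*$ is not good, and $m=1$.

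So either $m=1$ or $m\le0.8$. Put $b=1$ in the first case and $b=-1$ in the second. The only good sign for player 1 is $b$, and then the same is true for player 2.

\emph{Step 3: An extreme position is not good.} If $b=1$, let $A=A_1\cup A_2$. By \eqref{eq:A1}, $\mu_2(W(s))\ge0.69$ for all $s\in A_1$.

If $b=-1$, let $A=(A_1\setminus\{0\})\cup A_2$. Comparison with position $0$ gives $\mu_2(W(s))\ge0.69$ for all $s\in A_1\setminus\{0\}$. In this case $A_1\not\subset W(0)$, since otherwise $*$ would not be good.

In both cases $A$ is nonempty and each of its points is within distance $2$ of $A_2$. So $A$ lies in an interval or an arc of length $8$, which we order in the natural way. Choose $s\in A$ at distance less than $1$ from $\inf A$ if $b=1$, and from $\sup A$ if $b=-1$. If $b=-1$ and $A$ is not on the cycle, then $\sup A>2$, so $s>1$. Hence $s+b\in T$ in all cases.

Let $i$ be a player with $s\in A_i$, and compare $s$ with $s+b$. By the choice of $s$, every good position of the opponent in $W(s)$ also lies in $W(s+b)$. So the expectation of $I$ does not fall. No bonus of $0.7$ is lost. By \eqref{eq:drift}, the term containing $M$ rises by at least $\beta(0.69-0.31)>10^{-4}$. So $s$ is not good, a contradiction.
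\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
(a) Use the coordinate $s/(1+s)$ on $T$. The action spaces are then finite unions of compact intervals and points, and we place them in $[0,1]$ as compact semialgebraic sets $Z_1,Z_2$. Put
\[
\hat u_1=u_1+2\cdot\one[s_2=\infty],\qquad\hat u_2=u_2+2\cdot\one[s_1=\infty].
\]
The added terms depend only on the opponent's action, so they do not affect $\eps$-equilibria. The $\hat u_i$ are semialgebraic and satisfy $|\hat u_i|<5$. They are also upper semicontinuous. Indeed, where the opponent is not at $\infty$, the term containing $M$ is continuous and the other terms are upper semicontinuous. Where the opponent is at $\infty$, the added $2$ exceeds any jump of $I$ and the term containing $M$.

Outside $Z_1\times Z_2$, set $\hat u_i=-5$ if $x_i\in Z_i$ and $\hat u_i=-10$ otherwise. The extensions are semialgebraic and upper semicontinuous on $[0,1]^2$, and actions outside $Z_i$ are dominated by a margin of at least $5$. Define
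\[
\Sc(x)=[a_-(x),a_+(x)],\qquad a_-=-11-\hat u_1-\tfrac12x_1,\qquad a_+=11+\hat u_2-\tfrac12x_2 .
\]
Then $-20<a_-<0<a_+<20$, and $\Gamma$ is compact and semialgebraic. The objectives \eqref{eq:PF} give $v_i=-11-\hat u_i$, so Lemma~\ref{lem:chase} applies.

It remains to exhibit the follower. Consider the closed subsets $H_+=\{y\le a_+(x)\}$ and $H_-=\{y\ge a_-(x)\}$ of $X\times\R$. The function
\[
G(x,y)=\dist((x,y),H_+)-\dist((x,y),H_-)
\]
is continuous, semialgebraic and nondecreasing in $y$, and it vanishes exactly on $\Gamma$. So $\Sc(x)$ is the set of minimizers of the convex function $y\mapsto\int_0^yG(x,t)\,dt$ over $[-20,20]$.

(b) Topologize $T$ so that the points of the ray are isolated, and the integers congruent to $l$ modulo $24$ converge to the point $l$ of the cycle. The action spaces are then finite unions of convergent sequences and isolated points, and we place them in $[0,1]$ as compact sets $Z_1,Z_2$. On $Z_1\times Z_2$ the function $I$ is upper semicontinuous, and $f_i=u_i-I$ is continuous with $|f_i|\le2$.

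Extend $f_i$ continuously to $[0,1]^2$ with the same bound, and extend $I$ by zero. Put
\[
g=I+10\cdot\one[x_1\in Z_1]+10\cdot\one[x_2\in Z_2].
\]
This function is upper semicontinuous. In the game with payoffs $f_i+g$, actions outside $Z_i$ are dominated by a margin of at least $6$. By Lemma~\ref{lem:chase} this game has no $\eps$-equilibrium for some $\eps>0$. That remains true, for a smaller $\eps$, when the $f_i$ are replaced by sufficiently close polynomials $-\phi_i$.

Let $\Gamma=\{(x,y):x\in X,\ 0\le y\le g(x)\}$. Being closed, $\Gamma$ is the zero set of some $C^\infty$ function $\psi\ge0$ on $\R^3$. Let the follower minimize $\int_0^y(y-t)\,\psi(x,t)\,dt$ over $y\in[0,21]$. This objective is $C^\infty$ and convex in $y$, and its set of minimizers is $[0,g(x)]$. With $\varphi_i=\phi_i(x)-y$ we get $-v_i=-\phi_i+g$, as required.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

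The quasi-potential condition of Kulkarni and Shanbhag has two parts, and they play different roles. The potential yields equilibria that are pure and exact. Agreement among the leaders about the followers' equilibria, even in the weaker form \eqref{eq:aligned}, is by itself enough for approximate mixed equilibria when the followers are semialgebraic. This holds for optimistic and pessimistic leaders alike. Existence can fail if the leaders disagree, or if the followers are merely smooth and convex.

Several questions remain. The support bound from Lemma~\ref{lem:sparse} is very large, and we have not given an efficient algorithm. We do not know whether Theorem~\ref{thm:main} extends to the globally subanalytic data considered in~\cite{HOF}, since Lemma~\ref{lem:sparse} relies on polynomials. We also do not know whether it extends to semialgebraic selection rules other than the optimistic and pessimistic ones.

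\end{document}
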